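\documentclass[a4paper,UKenglish]{lipics-v2019}
\usepackage{amsmath,amssymb}

\newcommand{\FO}{\mathsf{FO}}
\newcommand{\TML}{\mathsf{TML}}
\newcommand{\FOML}{\mathsf{FOML}}
\newcommand{\NEXP}{\textsf{NEXPTIME}}
\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Down}{\mathsf{Down}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nat}{\mathbb{N}}
\renewcommand{\phi}{\varphi}
\renewcommand{\implies}{\supset}

\title{Equality-free two variable Term Modal Logic: NEXPTIME-completeness and a classification over the modal cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equality-free two variable Term Modal Logic}
\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
Term modal logic ($\TML$) uses first order variables as indices of modalities. Padmanabha and Ramanujam proved that its two variable fragment $\TML^2$, without equality, constants or function symbols, is decidable. They bounded the number of agents by a double exponential and placed satisfiability between \NEXP{} and 2-\EXPSPACE. We close this gap: every satisfiable $\TML^2$ formula of length $n$ has a model with $2^{O(n)}$ agents and worlds, and satisfiability is \NEXP-complete. We also determine the complexity when every agent obeys a given one of the fifteen logics of the modal cube. It is \EXPSPACE-complete for K4, KD4 and S4, and \NEXP-complete for the other twelve, including KD45 and S5. Finally, over any class of countable frames closed under generated subframes and disjoint unions, $\TML^2$ is decidable exactly when one variable first order modal logic is. Decidability then extends to equality-free triguarded formulas whose modal subformulas have at most two free variables. All results hold for both increasing and constant agent models.
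\end{abstract}

\section{Introduction}

Multi-modal logic describes what the members of a fixed, finite group of agents know or can do. When the group is not known in advance, one would rather quantify over its members than name them. Term modal logic ($\TML$), due to Fitting, Thalmann and Voronkov \cite{FTV}, does this by taking the agents to be the elements of a first order domain and attaching a modality $\Box_x$ to each variable $x$. Reading $\Box_x$ as `$x$ knows', we can say the following.

\begin{itemize}
\item Everyone knows of someone who trusts them and who is unaware that they know it.\\
$\forall x\exists y\,\big(\Box_x T(y,x)\land\neg\Box_y\Box_x T(y,x)\big)$
\item Any two agents have a mediator who knows each of them to be honest.\\
$\forall x\forall y\exists z\,\big(M(x,y,z)\land\Box_z H(x)\land\Box_z H(y)\big)$
\end{itemize}

The full logic is undecidable. Decidable fragments have been obtained by monodicity \cite{PRmonodic} and by restricting the patterns in which quantifiers and modalities occur \cite{OC,Shtakser}. Padmanabha and Ramanujam \cite{PR19} proved that the two variable fragment $\TML^2$, without equality and constants, is decidable with no further restriction. The corresponding fragment of first order modal logic ($\FOML$) is undecidable \cite{KKZ}. The journal version \cite{PR23} also shows that one constant makes $\TML^2$ undecidable and that equality destroys its finite model property.

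The main theorem of \cite{PR19} bounds the number of agents by a double exponential, which gives a 2-\EXPSPACE{} algorithm. The lower bound there is the \NEXP-hardness of $\FO^2$. Its authors suggest that one exponential can be saved and leave the exact complexity open. Their theorem concerns arbitrary accessibility relations, so it does not cover knowledge or belief. To our knowledge the gap has not been narrowed since, and decidability of $\TML^2$ over S5 or S4 frames has not been established.

Tight bounds are known for several logics in which modal formulas have just one free variable. Satisfiability is \NEXP-complete for $\mathrm{K}\times\mathrm{S5}$ and $\mathrm{S5}\times\mathrm{S5}$ \cite{Marx}, and for the monodic two variable fragment with counting over $\mathrm{K}_n$ and $\mathrm{S5}_n$ \cite{AHKMW}. It is \EXPSPACE-complete for $\mathrm{K4}\times\mathrm{S5}$ and $\mathrm{S4}\times\mathrm{S5}$ \cite{HK}. These upper bounds do not apply to formulas such as the first example above.

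\medskip

In this paper we prove three results. Each concerns relational vocabularies without equality, and each holds for increasing as well as constant agent models.

\begin{enumerate}
\item Over arbitrary frames, a satisfiable $\TML^2$ formula of length $n$ has a model with $2^{O(n)}$ agents and worlds (Theorem~\ref{thm:small}). This is optimal up to the constant in the exponent. Satisfiability is \NEXP-complete (Corollary~\ref{cor:nexp}).
\item Over a class of countable frames closed under generated subframes and disjoint unions, $\TML^2$ is decidable iff one variable $\FOML$ is (Theorem~\ref{thm:transfer}). Decidability then extends to triguarded formulas whose modal subformulas have at most two free variables, such as the second example (Corollary~\ref{cor:tgf}).
\item $\TML^2$ is \EXPSPACE-complete over K4, KD4 and S4 frames, and \NEXP-complete over the other twelve classes of the modal cube (Theorem~\ref{thm:cube}).
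\end{enumerate}

The only information that passes along an edge of agent $a$ concerns pairs $(a,b)$. We summarise it by the \emph{row} of $a$, which is essentially the set of types of these pairs. Rows are a variant of the 1-types of \cite{PR19}, and the double exponential there comes from keeping a representative of each of them. We show that it is enough to keep one row for each type of a \emph{pair}, and that these rows can be assembled into a structure in which no new row appears.

Several of our tools are borrowed. The arrangement of witnesses in three cyclic layers comes from Gr\"adel, Kolaitis and Vardi \cite{GKV} and is also used in \cite{PR19}. Surrogate predicates, quasimodels and the duplication of elements are standard for monodic and product logics \cite{WZ,GKWZ,Marx}. Our gluing of frames follows the cactus construction for fusions, which Kontchakov, Shkatov and Wolter \cite{KSW} recently lifted to one variable $\FOML$; here the modalities being fused are themselves elements of the domain. For transitive frames we adapt two ideas of Hertling and Krommes \cite{HK}: bounding chains of sets of types, and simulating alternating exponential time.

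\section{$\TML$ syntax and semantics}

Throughout the paper there are \textsf{no constants, no function symbols and no equality}. This applies to first order formulas too. Predicates may have any arity, including $0$.

\begin{definition}[Syntax]
The formulas of $\TML$ are given by
$$\phi::=P(\overline z)\mid\neg\phi\mid(\phi\land\phi)\mid\exists z\,\phi\mid\Diamond_z\phi .$$
The free variables of $\Diamond_z\phi$ are $z$ and those of $\phi$. The fragment $\TML^2$ uses only the variables $x$ and $y$.
\end{definition}

The other connectives, $\forall$ and $\Box_z$ are the usual abbreviations. The length of a formula is its number of symbols. Since free variables can be quantified existentially, we study satisfiability of sentences.

\begin{definition}[Models]
An \emph{increasing agent model} is a tuple $M=(W,D,\delta,R,\rho)$. Here $W$ and $D$ are non-empty countable sets of worlds and agents, and $\emptyset\ne\delta(w)\subseteq D$ for each world $w$. The edge set $R\subseteq W\times D\times W$ satisfies $a\in\delta(w)\subseteq\delta(v)$ whenever $(w,a,v)\in R$. For a $k$-ary predicate $P$ we have $\rho(w,P)\subseteq\delta(w)^k$. In a \emph{constant agent model}, $\delta(w)=D$ for all $w$.

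Formulas are evaluated at $w$ under assignments $\sigma$ into $\delta(w)$. Atoms are interpreted by $\rho$, quantifiers range over $\delta(w)$, and
$$M,w,\sigma\models\Diamond_z\phi\quad\text{iff}\quad M,v,\sigma\models\phi\text{ for some $v$ with }(w,\sigma(z),v)\in R .$$
\end{definition}

For an agent $a$, put $W_a=\{w\mid a\in\delta(w)\}$ and $R_a=\{(w,v)\mid(w,a,v)\in R\}$. We write $R_a(w)$ for the set of $a$-successors of $w$. A \emph{path} in $M$ may use edges of different agents.

\begin{definition}[Frame classes]
A \emph{frame class} is a non-empty class $\K$ of countable Kripke frames $(V,\leadsto)$ that is closed under isomorphism, generated subframes and countable disjoint unions. A model is a \emph{$\K$-model} if $(W_a,R_a)\in\K$ whenever $W_a\ne\emptyset$.
\end{definition}

A frame class is \emph{standard} if it is defined by some of the properties serial, reflexive, symmetric, transitive and Euclidean. We say that a class has one of these properties if all its frames do. The fifteen standard classes form the modal cube, and we divide them into three groups.

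\begin{center}
\begin{tabular}{cll}
I & neither transitive nor Euclidean & K, KD, T, KB, KDB, KTB\\
II & Euclidean & K5, KD5, K45, KD45, KB5, S5\\
III & transitive, not Euclidean & K4, KD4, S4
\end{tabular}
\end{center}

For standard classes it suffices to consider constant agents. The reduction is the familiar relativisation to an existence predicate \cite{WZ,PR19}. We need a version that has linear size and respects frame conditions.

\begin{lemma}\label{lem:constant}
From a $\TML^2$ sentence $\phi$ of length $n$ one can compute in polynomial time a $\TML^2$ sentence $\phi^*$ of length $O(n)$ such that, for every standard class $\K$:
\begin{enumerate}
\item if $\phi$ has an increasing agent $\K$-model, then $\phi^*$ has a constant agent $\K$-model;
\item if $\phi^*$ has a constant agent $\K$-model, then $\phi$ has an increasing agent $\K$-model with no more worlds and no more agents.
\end{enumerate}
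\end{lemma}

\begin{proof}
Let $d$ be the modal depth of $\phi$ and $E$ a fresh unary predicate. Obtain $\phi^E$ by relativising all quantifiers to $E$, and put
$$\gamma_0=\top,\qquad \gamma_{k+1}=\forall x\forall y\,(E(y)\implies\Box_xE(y))\land\forall x\,\Box_x\gamma_k,\qquad \phi^*=\exists x\,E(x)\land\gamma_{d+1}\land\phi^E .$$

(1) Interpret $E$ at $w$ as $\delta(w)$, add a loop $(w,a,w)$ for each $a\notin\delta(w)$, and replace every local domain by $D$. The frame of $a$ becomes the disjoint union of its old frame and some reflexive points, so it lies in $\K$. The predicate $E$ is non-empty and grows along edges. Under assignments into $E$, each $\psi^E$ has the value that $\psi$ had before. Hence $\phi^*$ holds where $\phi$ did.

(2) Let $M,r\models\phi^*$ and let $W'$ be the set of worlds at distance at most $d$ from $r$. Then $E$ grows along every edge that starts in $W'$, and so it is non-empty throughout $W'$. Keep only the worlds of $W'$, let $\delta(w)$ be the extension of $E$ at $w$, restrict $\rho$ accordingly, and delete the edges $(w,a,v)$ with $a\notin\delta(w)$.

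The new frame of $a$ is an induced subframe of the old one. It therefore retains reflexivity, symmetry, transitivity and the Euclidean property. If $\K$ is serial, add an $a$-loop at each world of $W_a$ that has no $a$-successor left. This preserves those four properties, and it affects only worlds at distance exactly $d$ in $M$.

Let $\psi$ occur in $\phi$ under $k$ modalities, and let $w$ be at distance at most $k$ in $M$. By induction on $\psi$, under assignments into $\delta(w)$, the formula $\psi$ holds at $w$ in the new model iff $\psi^E$ holds there in $M$. In the modal case $k<d$, so the successors of $w$ for agents in $\delta(w)$ are unchanged. Thus $\phi$ holds at $r$.
\end{proof}

\section{Two variable fragment}\label{sec:two}

We first separate the first order content of a sentence from its modal content. We then shrink the first order structure at each world, and finally combine the small structures over one set of agents.

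\subsection{Skeletons and rows}

A sentence is \emph{dyadic} if each of its subformulas $\Diamond_z\psi$ has at most two free variables, counting $z$. All $\TML^2$ sentences are dyadic. The wider notion is needed in Section~\ref{sec:frames}.

Fix a dyadic sentence $\phi$ of length $n$ and modal depth $d$. List its occurrences of modal subformulas as $\Diamond_{z_i}\psi_i$ for $1\le i\le m$. Let $z_i'$ be the free variable of $\psi_i$ other than $z_i$ if there is one, and let $z_i'=z_i$ otherwise. The \emph{depth} of an occurrence is the number of modalities in whose scope it lies. Let $I_k$ be the set of $i$ such that $\Diamond_{z_i}\psi_i$ has depth $k$. Take fresh binary predicates $B_i$ and $B_i^2$; the latter are used only for Euclidean frames.

\begin{definition}[Skeleton]
For an occurrence $\psi$ in $\phi$, let $\overline\psi$ result from replacing each outermost modal occurrence $\Diamond_{z_i}\psi_i$ in $\psi$ by $B_i(z_i,z_i')$. Put $\theta_0=\overline\phi$. For $i\ge1$, obtain $\theta_i(x,y)$ from $\overline{\psi_i}$ by a permutation of variables that sends $z_i$ to $x$ and, if $z_i'\neq z_i$, sends $z'_i$ to $y$. The first order formulas $\theta_0,\dots,\theta_m$ form the \emph{skeleton} of $\phi$.
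\end{definition}

Note that $\overline\psi$ has the same free variables as $\psi$. For $\phi\in\TML^2$ we permute only $x$ and $y$, so the skeleton lies in $\FO^2$.

A \emph{structure} $\A$, with universe $A$, is a countable first order structure for the predicates of $\phi$ and the $B_i,B_i^2$. Every world $w$ of a model $M$ gives a structure $\A^M_w$ on $\delta(w)$, as follows. The predicates of $\phi$ are interpreted by $\rho$. The atoms $B_i(a,b)$ and $B_i^2(a,b)$ take the values of $\Diamond_{z_i}\psi_i$ and $\Diamond_{z_i}\Diamond_{z_i}\psi_i$ at $w$, with $z_i$ assigned $a$ and all other variables assigned $b$. Then $\overline\psi$ holds in $\A_w^M$ exactly when $\psi$ holds at $w$. So the structures $\A_w=\A_w^M$ satisfy, for all $w$ and all $i\ge 1$,
\begin{equation}\label{eq:coh}
\A_w\models B_i(a,b)\quad\text{iff}\quad\A_v\models\theta_i(a,b)\text{ for some }v\in R_a(w)\qquad(a,b\in\delta(w)).
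\end{equation}
Conversely, this condition is all we need to check when we build a model.

\begin{lemma}\label{lem:truth}
Let $r$ be a world of a model $M$. For each world $w$, let $\A_w$ be a structure on $\delta(w)$ that agrees with $\rho$ on the predicates of $\phi$. Suppose that \eqref{eq:coh} holds whenever $k<d$, $i\in I_k$ and $w$ is the end of a path of $k$ edges from $r$. If $\A_r\models\theta_0$, then $M,r\models\phi$.
\end{lemma}

\begin{proof}
Let $\psi$ have depth $k$ and let $w$ be the end of a path of $k$ edges from $r$. We show by induction on $\psi$ that $M,w,\sigma\models\psi$ iff $\A_w,\sigma\models\overline\psi$. The first order cases are immediate. For $\psi=\Diamond_{z_i}\psi_i$, put $a=\sigma(z_i)$ and $b=\sigma(z'_i)$. By induction, $\psi_i$ holds at $v\in R_a(w)$ under $\sigma$ iff $\A_v\models\theta_i(a,b)$. Now apply \eqref{eq:coh}.
\end{proof}

\begin{definition}[Types and rows]
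Let $\Sigma$ be a finite set of first order formulas with free variables among $x,y$. A \emph{$\Sigma$-type} is a subset of $\Sigma$. A \emph{$\Sigma$-row} is a pair $(s,S)$, where $S$ is a set of $\Sigma$-types and $s\in S$. For $a,b\in A$ put
$$\tp_\A(a,b)=\{\alpha\in\Sigma\mid\A\models\alpha(a,b)\},\qquad \row_\A(a)=\big(\tp_\A(a,a),\ \{\tp_\A(a,b)\mid b\in A\}\big).$$
The structure $\A$ \emph{realises} the rows $\row_\A(a)$ for $a\in A$. For $\A=\A_w^M$ we write $\tp_w$ and $\row_w$. The \emph{rows of $M$} are those realised in some $\A^M_w$.
\end{definition}

Given a surjection $f:X\to A$, the \emph{pullback} of $\A$ along $f$ is the structure on $X$ in which a tuple satisfies a predicate iff its image does. Since there is no equality, a tuple satisfies the same formulas as its image. In particular the pullback realises the same rows as $\A$.

\subsection{Exponential model property}

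From here to the end of Section~\ref{sec:two}, $\phi\in\TML^2$. A structure can realise doubly exponentially many rows. The next lemma discards all but exponentially many. It creates no new row, so each remaining element can take its successors from the original model.

\begin{lemma}\label{lem:shrink}
Let $\Sigma$ be a finite set of $\FO^2$ formulas closed under subformulas, let $\A$ be a structure and let $a\in A$. There is a structure $\A'$ with at most $3\cdot4^{|\Sigma|}$ elements that realises the $\Sigma$-row of $a$, and realises only $\Sigma$-rows that are realised in $\A$.
\end{lemma}

\begin{proof}
Put $\tau(b,c)=(\tp_\A(b,c),\tp_\A(c,b))$ and let $T$ be the set of values of $\tau$. Then $|T|\le4^{|\Sigma|}$. For each $t\in T$ choose $p_t,q_t\in A$ with $\tau(p_t,q_t)=t$, taking $p_t=q_t=a$ when $t=\tau(a,a)$. Let
$$A'=T\times\mathbb Z_3,\qquad h(t,j)=q_t .$$
We will give each $e\in A'$ the row of $h(e)$. This suffices, since $a$ is in the image of $h$.

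To each pair $(e,e')$ from $A'$ we assign a pair $\pi(e,e')$ from $A$.
\begin{itemize}
\item Suppose that $e=(t',j)$, $e'=(t,j+1)$, and $t=\tau(h(e),c)$ for some $c\in A$. Then put $\pi(e,e')=(p_t,q_t)$ and $\pi(e',e)=(q_t,p_t)$.
\item For all remaining pairs put $\pi(e,e')=(h(e),h(e'))$.
\end{itemize}
As $j-1,j,j+1$ are distinct in $\mathbb Z_3$, no pair receives two values and $\pi(e,e)=(h(e),h(e))$. Moreover, $\pi(e',e)$ is always the reverse of $\pi(e,e')$. For every $e\in A'$,
$$\{\tau(\pi(e,e'))\mid e'\in A'\}=\{\tau(h(e),c)\mid c\in A\}.$$
Indeed, let $e=(t',j)$. Each $t$ on the right is obtained on the left from $e'=(t,j+1)$. Conversely, if $\pi(e,e')$ is set by the first clause with $e'$ in layer $j+1$, its $\tau$-value is on the right by the condition of that clause. In every other case the first entry of $\pi(e,e')$ is $q_{t'}=h(e)$. Taking the two components of $\tau$ separately gives
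\begin{equation}\label{eq:rows}
\begin{aligned}
\{\tp_\A(\pi(e,e'))\mid e'\in A'\}&=\{\tp_\A(h(e),c)\mid c\in A\},\\
\{\tp_\A(\pi(e',e))\mid e'\in A'\}&=\{\tp_\A(c,h(e))\mid c\in A\}.
\end{aligned}
\end{equation}
In particular:
\begin{itemize}
\item[$(\dagger)$] If $y$ is not free in $\alpha\in\Sigma$, then $\alpha\in\tp_\A(\pi(e,e'))$ iff $\A\models\alpha(h(e))$. If $x$ is not free in $\alpha$, then $\alpha\in\tp_\A(\pi(e,e'))$ iff $\A\models\alpha(h(e'))$.
\end{itemize}

Now interpret the predicates on $A'$. Those of arity $0$ keep their values. A tuple $(e,\dots,e)$ satisfies $P$ iff $(h(e),\dots,h(e))$ does in $\A$. A tuple with exactly two distinct entries $e,e'$ satisfies $P$ iff the tuple obtained by substituting the two entries of $\pi(e,e')$ for $e,e'$ does in $\A$. This does not depend on the order of $e,e'$. No other tuple satisfies $P$.

We show by induction on $\alpha\in\Sigma$ that $\A'\models\alpha(e,e')$ iff $\alpha\in\tp_\A(\pi(e,e'))$. For an atom containing both variables this is the definition, also when $e=e'$. For the other atoms it follows from $(\dagger)$. The Boolean cases are immediate. For $\alpha=\exists y\,\beta$, the induction hypothesis, \eqref{eq:rows} and $(\dagger)$ give in turn
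$$\A'\models\alpha(e)\iff\beta\in\tp_\A(\pi(e,e''))\text{ for some }e''\iff\A\models\alpha(h(e))\iff\alpha\in\tp_\A(\pi(e,e')).$$
The case $\exists x\,\beta$ uses the second line of \eqref{eq:rows} in the same way. Thus $\tp_{\A'}(e,e')=\tp_\A(\pi(e,e'))$. By \eqref{eq:rows} and $\pi(e,e)=(h(e),h(e))$, we get $\row_{\A'}(e)=\row_\A(h(e))$.
\end{proof}

To obtain a linear exponent, we track at each depth only the formulas that matter there. For $0\le k\le d$, let $\Sigma_k$ consist of the subformulas of the $\theta_i$ with $i\in I_{k-1}$ and the atoms $B_i(x,y)$ with $i\in I_k$. Here $I_{-1}=\{0\}$. Put
$$n_k=|\Sigma_k|,\qquad N_k=3\cdot4^{n_k}+2,\qquad [N]=\{1,\dots,N\}.$$
Every occurrence in $\phi$ contributes one subformula to the skeleton, and $m\le n$. Hence $\sum_kn_k\le2n$. Also $n_k\ge1$, so $N_k\le16^{n_k}$.

Fix a constant agent model $M$. Call a structure \emph{$k$-small} if it has at most $N_k-2$ elements and all the $\Sigma_k$-rows it realises are rows of $M$. By Lemma~\ref{lem:shrink}, each $\Sigma_k$-row of $M$ is realised in a $k$-small structure. The next lemma constructs one successor world.

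\begin{lemma}\label{lem:step}
Let $k<d$, let $\A$ be $k$-small, and let $p$ be the projection of $X=A\times[N_{k+1}]$ onto $A$. Suppose that $a,b\in X$, $i\in I_k$ and $\A\models B_i(p(a),p(b))$. Then there are a $(k+1)$-small structure $\A'$ and a surjection $g:X\to A'$ such that:
\begin{enumerate}
\item $\A'\models\theta_i(g(a),g(b))$;
\item for all $j\in I_k$ and $e\in X$, if $\A'\models\theta_j(g(a),g(e))$ then $\A\models B_j(p(a),p(e))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Below, types in $\A$ and at $w$ are $\Sigma_k$-types, while types in $\A'$ and at $v$ are $\Sigma_{k+1}$-types.

Choose $w$ and $a_0$ in $M$ with $\row_w(a_0)=\row_\A(p(a))$. Choose $b_0$ with $\tp_w(a_0,b_0)=\tp_\A(p(a),p(b))$, taking $b_0=a_0$ if $b=a$. By \eqref{eq:coh}, some $v\in R_{a_0}(w)$ has $\theta_i\in\tp_v(a_0,b_0)$. Take a $(k+1)$-small $\A'$ and $a'\in A'$ with $\row_{\A'}(a')=\row_v(a_0)$. Choose $b'$ with $\tp_{\A'}(a',b')=\tp_v(a_0,b_0)$, taking $b'=a'$ if $b=a$.

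For $u\in A$, let $Z(u)$ be the set of $u'\in A'$ such that some agent $c$ of $M$ satisfies
$$\tp_\A(p(a),u)=\tp_w(a_0,c)\qquad\text{and}\qquad\tp_{\A'}(a',u')=\tp_v(a_0,c).$$
The rows agree, and $w$ and $v$ have the same agents. Therefore every $Z(u)$ is non-empty and the sets $Z(u)$ cover $A'$. The agents $a_0$ and $b_0$ show that $a'\in Z(p(a))$ and $b'\in Z(p(b))$.

Put $g(a)=a'$ and $g(b)=b'$. Each fibre $\{u\}\times[N_{k+1}]$ has at least $N_{k+1}-2\ge|A'|$ elements other than $a$ and $b$. Let $g$ map them onto $Z(u)$. Then $g$ is surjective, (1) holds, and $g(e)\in Z(p(e))$ for all $e$.

For (2), let $c$ witness $g(e)\in Z(p(e))$. If $\A'\models\theta_j(a',g(e))$, then $\theta_j\in\tp_v(a_0,c)$. By \eqref{eq:coh}, $B_j(x,y)$ belongs to $\tp_w(a_0,c)=\tp_\A(p(a),p(e))$.
\end{proof}

\begin{theorem}\label{thm:small}
If a $\TML^2$ sentence of length $n$ has an increasing (constant) agent model, then it has an increasing (constant) agent model with $2^{O(n)}$ agents and $2^{O(n)}$ worlds.
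\end{theorem}

\begin{proof}
By Lemma~\ref{lem:constant} it suffices to treat a constant agent model $M$ with $M,r\models\phi$. The agents of the new model are
$$D'=[N_0]\times\dots\times[N_d].$$
Its worlds form a tree of height at most $d$. A node $u$ at level $k$ carries a $k$-small structure $\mathfrak S_u$ and a surjection $f_u$ from $D'$ onto its universe. The value $f_u(c_0,\dots,c_d)$ will depend only on $c_0,\dots,c_k$. The structure $\A_u$ at the world $u$ is the pullback of $\mathfrak S_u$ along $f_u$, and it determines the valuation there.

At the root, take a $0$-small structure that realises the row of some agent at $r$. It satisfies the sentence $\theta_0$. Take any surjection onto it that depends only on $c_0$.

Let $u$ be a node at level $k<d$, and write $\A=\mathfrak S_u$ and $X=A\times[N_{k+1}]$. The map
$$f^+:D'\to X,\qquad f^+(c)=(f_u(c),c_{k+1})$$
is surjective because $f_u$ does not depend on $c_{k+1}$. For each triple $(a,b,i)$ satisfying the hypothesis of Lemma~\ref{lem:step}, take the resulting $\A'$ and $g$. Create a child $u'$ with $\mathfrak S_{u'}=\A'$ and $f_{u'}=g\circ f^+$. Add the edge $(u,c,u')$ for every $c$ with $f^+(c)=a$.

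We check \eqref{eq:coh} at $u$ for $i\in I_k$ and $c,c'\in D'$. If $\A_u\models B_i(c,c')$, the triple $(f^+(c),f^+(c'),i)$ has a child. This child is a $c$-successor, and it satisfies $\theta_i(c,c')$ by Lemma~\ref{lem:step}(1). Conversely, any $c$-successor was created for a triple with first entry $f^+(c)$. If it satisfies $\theta_i(c,c')$, then $\A_u\models B_i(c,c')$ by Lemma~\ref{lem:step}(2). So $\phi$ holds at the root, by Lemma~\ref{lem:truth}.

Finally, $|D'|\le\prod_k16^{n_k}\le2^{8n}$. A node at level $k$ has at most $(N_kN_{k+1})^2n_k$ children. Hence each level has at most $|D'|^4\prod_kn_k\le2^{34n}$ nodes, and there are at most $n$ levels.
\end{proof}

\begin{corollary}\label{cor:nexp}
Over increasing and over constant agent models, $\TML^2$ satisfiability is \NEXP-complete. It is decidable in nondeterministic time $2^{O(n)}$ on inputs of length $n$.
\end{corollary}

\begin{proof}
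Guess a model of the size given by Theorem~\ref{thm:small}. Only tuples with at most two distinct entries matter, and there are $2^{O(n)}$ of them for each predicate. Evaluate every subformula at every world and pair of agents. Hardness holds already for $\FO^2$ without equality \cite{Furer}.
\end{proof}

\subsection{Example}

Both bounds of Theorem~\ref{thm:small} are optimal up to the constant in the exponent. Let unary predicates $P_1,\dots,P_\ell$ give each agent an $\ell$-bit number. The formula
$$\mathsf{succ}(x,y)=(P_1(x)\Leftrightarrow\neg P_1(y))\land\bigwedge_{j<\ell}\Big((P_{j+1}(x)\Leftrightarrow\neg P_{j+1}(y))\Leftrightarrow(P_j(x)\land\neg P_j(y))\Big)$$
says that the number of $y$ follows that of $x$ modulo $2^\ell$. With propositions $p_1,\dots,p_\ell$, consider
$$\forall x\exists y\ \mathsf{succ}(x,y)\ \land\ \forall x\Big(\Diamond_x\top\land\bigwedge_{j\le\ell}\big((P_j(x)\implies\Box_xp_j)\land(\neg P_j(x)\implies\Box_x\neg p_j)\big)\Big).$$
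This sentence is satisfiable and has length $O(\ell)$. Wherever it holds, all $2^\ell$ numbers occur, and agents with different numbers have disjoint non-empty sets of successors. So every model has at least $2^\ell$ agents and $2^\ell$ worlds.

\section{Frame conditions}\label{sec:frames}

Over transitive frames there is no finite bound on the number of agents. Consider $\exists x\,(\eta\land\Box_x\eta)$, where
$$\eta=\exists y\,\big(P(y)\land\Diamond_x(\neg P(y)\land\Box_x\neg P(y))\big).$$
It holds in the model with $W=D=\Nat$ in which every $R_a$ is $\le$ and $P$ is $\{j\}$ at world $j$. In any transitive model it yields worlds $w_0,w_1,\dots$ and agents $b_0,b_1,\dots$ such that $P(b_j)$ holds at $w_j$ and fails at all $w_k$ with $k>j$. These agents are distinct. We therefore replace small models by finite descriptions of possibly infinite ones.

\subsection{Quasimodels}

Fix a frame class $\K$, one of the two semantics, and a dyadic sentence $\phi$. From now on, types and rows are taken with respect to
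$$\Gamma=\{\theta_0\}\cup\{\theta_i,\ B_i(x,y),\ B_i^2(x,y)\mid1\le i\le m\}.$$
For a type $t$, let $\Theta(t)$, $B(t)$ and $B^2(t)$ be the sets of $i\ge1$ such that $t$ contains $\theta_i$, $B_i(x,y)$ and $B_i^2(x,y)$, respectively.

A sheet describes the frame of a single agent, together with the types of the pairs that begin with this agent.

\begin{definition}[Sheet]
A \emph{sheet} consists of:
\begin{itemize}
\item a frame $(V,\leadsto)\in\K$ and a \emph{root} $v_0\in V$;
\item countable sets $X_v$ for $v\in V$, with $X_v\subseteq X_{v'}$ whenever $v\leadsto v'$, all of them equal in the constant agent case;
\item an \emph{owner} $c$ that belongs to every $X_v$, and maps $\lambda_v$ from $X_v$ to types.
\end{itemize}
The \emph{row of $v$} is $(\lambda_v(c),\lambda_v(X_v))$. The point $v$ is \emph{coherent} if
$B(\lambda_v(e))=\bigcup_{v\leadsto v'}\Theta(\lambda_{v'}(e))$ for all $e\in X_v$.
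We write $|v|$ for the length of a shortest path from $v_0$ to $v$, or $\infty$ if there is none.
\end{definition}

\begin{definition}[Quasimodel]
A \emph{quasimodel} for $\phi$ is a chain $G_0\subseteq\dots\subseteq G_d$ of sets of rows such that:
\begin{description}
\item[(Q1)] $\theta_0\in s$ for some $(s,S)\in G_0$.
\item[(Q2)] For $k\le d$, each row in $G_k$ is realised in a structure that realises only rows in $G_k$.
\item[(Q3)] For $k<d$, each row in $G_k$ is the row of the root of a sheet in which every $v$ with $k+|v|\le d$ has its row in $G_{k+|v|}$, and every $v$ with $k+|v|<d$ is coherent.
\end{description}
\end{definition}

\begin{lemma}\label{lem:quasi}
The sentence $\phi$ has a $\K$-model iff it has a quasimodel.
\end{lemma}

\begin{proof}
$(\Rightarrow)$ Let every $G_k$ be the set of rows of the given model. Then (Q1) and (Q2) hold. For the row of $a$ at $w$, take the sheet on $(W_a,R_a)$ with root $w$, owner $a$, $X_v=\delta(v)$ and $\lambda_v(b)=\tp_v(a,b)$. All its points are coherent by \eqref{eq:coh}.

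\medskip
$(\Leftarrow)$ Call a map \emph{ample} if it takes each of its values infinitely often. Replace each structure $\A$ from (Q2) by its pullback to $A\times\Nat$. Then all maps $\tp_\A(a,\cdot)$ are ample. In each sheet from (Q3), replace $X_v$ by $X_v\times\Nat$ and the owner $c$ by $(c,0)$, and label $(e,j)$ as $e$ was labelled. Then all $\lambda_v$ are ample. Rows and coherence are unaffected.

If an element $a$ of such a structure $\A$ has the same row as a point $v$ of such a sheet, there is a bijection $X_v\to A$ that sends the owner to $a$ and turns $\lambda_v$ into $\tp_\A(a,\cdot)$. Indeed, both maps have the same values, each with a countably infinite preimage, and they agree on the two distinguished elements. We call such a bijection a \emph{matching}.

We build a model in $\omega$ stages. Each world $w$ receives a level $\ell(w)\in\Nat\cup\{\infty\}$ and a structure $\A_w$, which determines $\delta(w)$ and the valuation. If $\ell(w)\le d$, then $\A_w$ will be a copy of one of the structures chosen above for $G_{\ell(w)}$.

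Begin with one world $r$ of level $0$ such that $\A_r\models\theta_0$. This is possible by (Q1) and (Q2). At each stage consider all pairs $(w,a)$ such that $a\in\delta(w)$ and $w$ does not yet belong to a frame attached for $a$. For each such pair, attach a frame for $a$ as follows. Its edges become $a$-edges, and its points other than $w$ become new worlds.

\begin{itemize}
\item Suppose that $\ell(w)=k<d$. Take the sheet given by (Q3) for $\row_{\A_w}(a)\in G_k$, and identify its root with $w$. Rename the elements of $X_{v_0}$ by a matching, so that $X_{v_0}=\delta(w)$ and the owner is $a$. Rename any other elements of the sheet as fresh agents. Give each $v\ne v_0$ the level $k+|v|$ and the domain $X_v$. If $\ell(v)\le d$, the row of $v$ lies in $G_{\ell(v)}$. In that case use (Q2) and a matching to choose $\A_v$ on $X_v$ with $\tp_{\A_v}(a,\cdot)=\lambda_v$. Otherwise let $\A_v$ be any structure on $X_v$.
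\item Suppose that $\ell(w)\ge d$. Take any frame in $\K$ and identify one of its points with $w$. Give the other points level $\infty$ and the structure $\A_w$.
\end{itemize}

The limit is countable, and domains grow along edges. In the constant agent case no fresh agent is ever introduced. Every world of $W_a$ belongs to exactly one frame attached for $a$, and all points of these frames lie in $W_a$. Hence $(W_a,R_a)$ is a disjoint union of frames from $\K$, and we have a $\K$-model.

Let $\ell(w)<d$ and $a\in\delta(w)$. The frame attached for $a$ that contains $w$ comes from a sheet, because in the second case all points have level at least $d$. In this sheet $w$ is coherent, and each $v\in R_a(w)$ has $\ell(v)\le\ell(w)+1\le d$. Moreover $\lambda_u=\tp_{\A_u}(a,\cdot)$ for $u=w$ and for all $u\in R_a(w)$. So \eqref{eq:coh} holds at $w$. The inequality on levels also shows that a path of $k\le d$ edges from $r$ ends at level at most $k$. Lemma~\ref{lem:truth} now gives $\phi$ at $r$.
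\end{proof}

Condition (Q2) is a first order question and (Q3) is a one variable modal question. We can decide them separately.

Call a set $\F$ of first order formulas \emph{tame} if it is closed under permutations of variables and satisfiability is decidable for sentences of the form
\begin{equation}\label{eq:tame}
\beta\land\bigwedge_i\forall x\forall y\,\big(T_i(x,y)\Leftrightarrow\alpha_i(x,y)\big),
\end{equation}
where $\beta\in\FO^2$, the $T_i$ are binary predicates and $\alpha_i\in\F$. For instance, $\FO^2$ is tame. By \emph{one variable $\FOML$} we mean first order modal logic with the single variable $y$ and one unindexed modality. It is interpreted on frames from $\K$ with countable domains, increasing or constant according to the chosen semantics.

\begin{theorem}\label{thm:transfer}
For every frame class $\K$ and each of the two semantics, the following are equivalent.
\begin{enumerate}
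\item Satisfiability of one variable $\FOML$ over $\K$ is decidable.
\item For every tame $\F$, satisfiability in $\K$-models is decidable for the dyadic sentences whose skeleton lies in $\F$.
\item Satisfiability of $\TML^2$ in $\K$-models is decidable.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1\Rightarrow2)$ There are finitely many chains $G_0\subseteq\dots\subseteq G_d$. By Lemma~\ref{lem:quasi} it suffices to decide (Q2) and (Q3) for a given row $\Lambda\in G_k$.

For (Q2), name the formulas $\theta_i$ by fresh binary predicates $T_i$ as in \eqref{eq:tame}. Then `the type of $(x,y)$ is $t$' is expressed by a conjunction of literals $\hat t(x,y)$. For a row $\Pi=(s,S)$ put
$$\hat\Pi(x)=\hat s(x,x)\land\bigwedge_{t\in S}\exists y\,\hat t(x,y)\land\forall y\bigvee_{t\in S}\hat t(x,y).$$
The required structure exists iff \eqref{eq:tame} is satisfiable for $\alpha_i=\theta_i$ and $\beta=\exists x\,\hat\Lambda(x)\land\forall x\bigvee_{\Pi\in G_k}\hat\Pi(x)$. Countability is ensured by the L\"owenheim--Skolem theorem.

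For (Q3), take a unary predicate $U_\alpha$ for each $\alpha\in\Gamma$. Let $\tilde t(y)$ say that $U_\alpha(y)$ holds exactly for $\alpha\in t$. For $\Pi=(s,S)$ put
$$\tilde\Pi(y)=\tilde s(y)\land\bigwedge_{t\in S}\exists y\,\tilde t(y)\land\forall y\bigvee_{t\in S}\tilde t(y).$$
The required sheet exists iff the following sentence is satisfiable over $\K$:
$$\exists y\Big(\tilde\Lambda(y)\land\bigwedge_{1\le j\le d-k}\Box^j\bigvee_{\Pi\in G_{k+j}}\tilde\Pi(y)\Big)\ \land\bigwedge_{0\le j<d-k}\Box^j\,\forall y\bigwedge_{i=1}^m\big(U_{B_i(x,y)}(y)\Leftrightarrow\Diamond U_{\theta_i}(y)\big).$$
Indeed, a sheet gives a model by letting $U_\alpha(e)$ hold at $v$ iff $\alpha\in\lambda_v(e)$. The owner is the witness for $y$. Here we use that the $G_j$ increase, since a path to $v$ may be longer than $|v|$. Conversely, restrict a model to the part generated by the world satisfying the sentence. The witness for $y$ belongs to all its domains, and the same correspondence defines the sheet.

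$(2\Rightarrow3)$ Take $\F=\FO^2$.

$(3\Rightarrow1)$ Given a one variable sentence $\psi$, obtain $\psi'$ by replacing $\Diamond$ with $\Diamond_x$. If $a$ witnesses $\exists x\,\psi'$ in a $\K$-model, then $\psi$ is satisfied on $(W_a,R_a)$. Conversely, let $\psi$ hold at $r$ in a model generated by $r$. Give each element $a$ the restriction of the accessibility relation to the worlds whose domain contains $a$. This is a generated subframe, so we obtain a $\K$-model. Any element of the domain of $r$ gets the whole frame and witnesses $\exists x\,\psi'$.
\end{proof}

A formula is \emph{triguarded} if each quantification in it has one of two forms. The first is $\exists z\,\psi$, where $\psi$ has at most two free variables. The second is $\exists\overline z\,(\gamma\land\psi)$, where the atom $\gamma$ contains $\overline z$ and all free variables of $\psi$. Satisfiability of triguarded first order sentences without equality is decidable \cite{RS,KRS}.

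\begin{corollary}\label{cor:tgf}
If one variable $\FOML$ over a frame class $\K$ is decidable, then under the same semantics so is satisfiability of dyadic triguarded $\TML$ sentences in $\K$-models.
\end{corollary}

\begin{proof}
Passing to the skeleton preserves free variables and guards, so the skeleton is triguarded. If the $\alpha_i$ are triguarded, then so is \eqref{eq:tame}. Hence the triguarded fragment is tame.
\end{proof}

\subsection{Upper bounds for the standard classes}

In this subsection $\K$ is standard, $\phi\in\TML^2$, and models have constant agents. We replace (Q3) by a condition on rows alone. For types $t,t'$, write $t\prec t'$ if:
\begin{itemize}
\item $\Theta(t')\subseteq B(t)$;
\item in case $\K$ is transitive, also $B(t')\subseteq B(t)$;
\item in case $\K$ is Euclidean, also $\Theta(t')\subseteq B(t')=B^2(t')=B^2(t)$.
\end{itemize}
Write $t\lhd t'$ if $t\prec t'$ and, in case $\K$ is symmetric, also $t'\prec t$.

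We recall a standard fact about a Euclidean relation $R$:
\begin{itemize}
\item[(E)] If $R(w)\neq\emptyset$, there is a set $Y\supseteq R(w)$ such that $R(v)=Y$ for all $v\in Y$.
\end{itemize}
Indeed, two successors of a common point see each other and therefore have the same successors. Fix $v\in R(w)$ and put $Y=R(v)$, so that $R(w)\subseteq Y$. For $u\in Y$, both $u$ and $v$ are successors of $v$, and hence $R(u)=Y$.

\begin{lemma}\label{lem:lhd}
\begin{enumerate}
\item If $\K$ is symmetric, transitive or Euclidean, then $\lhd$ has the same property.
\item If $v\in R_a(w)$ in a $\K$-model, then $\tp_w(a,b)\lhd\tp_v(a,b)$ for every agent $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Symmetry holds by definition. Let $\K$ be transitive and $t\prec t'\prec t''$. Then $\Theta(t'')\cup B(t'')\subseteq B(t')\subseteq B(t)$. If $\K$ is also Euclidean, the third condition for $(t,t'')$ follows from that for $(t',t'')$, since $B^2(t')=B^2(t)$. So $\prec$ is transitive, and hence so is $\lhd$.

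Let $\K$ be Euclidean, $t\prec t'$ and $t\prec t''$. The four sets $B(t')$, $B(t'')$, $B^2(t')$, $B^2(t'')$ all equal $B^2(t)$, and they contain $\Theta(t')$ and $\Theta(t'')$. So $t'\prec t''$ and $t''\prec t'$.

(2) The first two conditions follow from \eqref{eq:coh}, the second because $R_a(v)\subseteq R_a(w)$. For the third, (E) gives $v\in R_a(v)=R_a^2(v)=R_a^2(w)$. If $\K$ is symmetric, the same applies to the reversed edge.
\end{proof}

\begin{definition}[Requests]
Let $\Lambda=(s,S)$ and $\Lambda'=(s',S')$ be rows. Put
$$\Up(\Lambda)=\{t'\mid t\lhd t'\text{ for some }t\in S\},\qquad\Down(\Lambda)=\{t'\mid t'\lhd t\text{ for some }t\in S\}.$$
Write $\Lambda\to\Lambda'$ if $s\lhd s'$, $S'\subseteq\Up(\Lambda)$ and $S\subseteq\Down(\Lambda')$. The \emph{requests} of $\Lambda$ are listed below. The row $\Lambda'$ \emph{meets} a request of $\Lambda$ if $\Lambda\to\Lambda'$ and the condition on the right holds.
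\begin{center}
\begin{tabular}{ll}
$(t,i)$, for $t\in S$ and $i\in B(t)$ & some $t'\in S'$ has $t\lhd t'$ and $i\in\Theta(t')$\\
$(\bullet,i)$, for $i\in B(s)$ & $i\in\Theta(s')$\\
$*$, if $\K$ is serial & no further condition
\end{tabular}
\end{center}
A set of rows is \emph{closed} if every request of each member is met by a member. The row $\Lambda$ is \emph{admissible} if $\K$ is not reflexive, or $t\lhd t$ for all $t\in S$.
\end{definition}

Altogether there are at most $Q=(2^{|\Gamma|}+1)m+1=2^{O(n)}$ possible requests.

\begin{lemma}\label{lem:local}
A chain $G_0\subseteq\dots\subseteq G_d$ of sets of admissible rows satisfies (Q3) if it satisfies:
\begin{description}
\item[(Q3$'$)] Let $k<d$ and $\Lambda\in G_k$. If $\K$ is in group I, each request of $\Lambda$ is met by a row in $G_{k+1}$. If $\K$ is in group II or III, $\Lambda$ belongs to a closed subset of $G_{k+1}$.
\end{description}
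\end{lemma}

\begin{proof}
Let $\Lambda\in G_k$ with $k<d$. We grow a tree in which every node $v$ has $X_v=\Nat$, owner $0$ and an ample labelling $\lambda_v$. The root has row $\Lambda$.

To \emph{expand} a node $v$ with row $(s,S)$, create a child for each pair $(e,i)$ with $e\in\Nat$ and $i\in B(\lambda_v(e))$. Its request is $(\bullet,i)$ if $e=0$, and $(\lambda_v(e),i)$ otherwise. If $\K$ is serial, create one more child, with request $*$. For each child $v'$ choose a row $(s',S')$ that meets its request, and define $\lambda_{v'}$ in two steps.

First, for each $t\in S$, split $\lambda_v^{-1}(t)$ into infinite parts, one for each $t'\in S'$ with $t\lhd t'$, and label each part by its $t'$. As $(s,S)\to(s',S')$, every element gets a label and every member of $S'$ is used infinitely often. Second, reset $\lambda_{v'}(0)$ to $s'$. If the child was created for $(e,i)$ with $e\ne0$, also reset $\lambda_{v'}(e)$ to a type $t'\in S'$ with $\lambda_v(e)\lhd t'$ and $i\in\Theta(t')$.

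Then $\lambda_{v'}$ is ample and the row of $v'$ is $(s',S')$. A child created for $(e,i)$ has $i\in\Theta(\lambda_{v'}(e))$. For every child,
\begin{equation}\label{eq:edge}
\lambda_v(e)\lhd\lambda_{v'}(e)\quad\text{for all }e\in\Nat .
\end{equation}

In group I, expand the nodes of depth less than $d-k$, choosing the rows at depth $j$ from $G_{k+j}$. In groups II and III, expand all nodes, choosing rows from the closed set given by (Q3$'$).

Let $\leadsto$ be the least relation that contains the tree edges and has each of the properties reflexive, symmetric, transitive and Euclidean that $\K$ has. The set of all pairs $(v,v')$ satisfying \eqref{eq:edge} has these properties, by admissibility and Lemma~\ref{lem:lhd}(1). So it contains $\leadsto$. Thus $v\leadsto v'$ implies $\Theta(\lambda_{v'}(e))\subseteq B(\lambda_v(e))$. The children supply all required witnesses, so every expanded node is coherent.

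In groups II and III the frame is now in $\K$, and all rows lie in $G_{k+1}$. Every point other than the root has $|v|\ge1$, so we have the required sheet. In group I, if $\K$ is serial, add loops at the nodes of depth $d-k$. The frame is then in $\K$. Only loops and reversed edges were added to the tree, so $|v|$ is the depth of $v$, and again we have the required sheet.
\end{proof}

\begin{lemma}\label{lem:real}
The rows of a $\K$-model $M$ are admissible and form a closed set. If $\K$ is Euclidean, each of them belongs to a closed set of at most $2Q+1$ rows of $M$.
\end{lemma}

\begin{proof}
Fix an agent $a$ and write $\Lambda_w=\row_w(a)$. Lemma~\ref{lem:lhd}(2) gives admissibility. Since the agents are constant, it also gives $\Lambda_w\to\Lambda_v$ for all $v\in R_a(w)$. By \eqref{eq:coh}, and by seriality for $*$, each request of $\Lambda_w$ is met by some $\Lambda_v$ with $v\in R_a(w)$. This proves the first claim.

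Let $\K$ be Euclidean. If $R_a(w)=\emptyset$, then $\Lambda_w$ has no requests and $\{\Lambda_w\}$ is closed. Otherwise take $Y$ from (E). Select $\Lambda_w$ and, for each of its requests, a row $\Lambda_v$ with $v\in R_a(w)\subseteq Y$ that meets it. Next, for each request that belongs to some $\Lambda_u$ with $u\in Y$, fix one such $u$ and select a row $\Lambda_v$ with $v\in R_a(u)=Y$ that meets it. We have $\Lambda_{u'}\to\Lambda_v$ for all $u'\in Y$, so $\Lambda_v$ meets this request for every $\Lambda_{u'}$ that has it. Hence the selected rows form a closed set.
\end{proof}

For transitive frames we do not bound the size of closed sets. Instead we explore them one branch at a time.

\begin{lemma}\label{lem:trans}
Let $\K$ be transitive. Given an oracle for a set $G$ of rows, one can decide in space $2^{O(n)}$ whether a row belongs to a closed subset of $G$.
\end{lemma}

\begin{proof}
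Put $H=Q\cdot2^{|\Gamma|}\cdot(2^{|\Gamma|}+1)^2$. Call a sequence $\Lambda_0,\dots,\Lambda_j$ of rows in $G$, with $j\le H$, \emph{good} if every request of $\Lambda_j$ satisfies one of the following:
\begin{itemize}
\item it is met by one of $\Lambda_0,\dots,\Lambda_j$;
\item $j<H$, and it is met by some $\Lambda'\in G$ such that $\Lambda_0,\dots,\Lambda_j,\Lambda'$ is good.
\end{itemize}
A row takes $2^{O(n)}$ bits and the recursion has depth at most $H+1$. So goodness can be decided in space $2^{O(n)}$. If the one-term sequence $\Lambda$ is good, the rows used in verifying this form a closed subset of $G$ that contains $\Lambda$.

Conversely, let $\Lambda$ belong to a closed subset of $G$. Grow a tree from $\Lambda$ as follows. For each request of a node that is met neither by the node nor by an ancestor, add a child from the closed subset that meets it. It suffices to show that this tree has height at most $H$.

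Consider a branch $\Lambda_0\to\Lambda_1\to\cdots$, where $\Lambda_j=(s_j,S_j)$. Since $\lhd$ is transitive, the sets $\Up(\Lambda_j)$ decrease and the sets $\Down(\Lambda_j)$ increase. Each of these sequences therefore takes at most $2^{|\Gamma|}+1$ values. Label the edge from $\Lambda_j$ to $\Lambda_{j+1}$ by its request together with $s_{j+1}$, $\Up(\Lambda_j)$ and $\Down(\Lambda_{j+1})$. At most $H$ labels occur on the branch. If the edges leaving $\Lambda_i$ and $\Lambda_j$ have the same label and $i<j$, then
$$s_j\lhd s_{j+1}=s_{i+1},\qquad S_{i+1}\subseteq\Up(\Lambda_i)=\Up(\Lambda_j),\qquad S_j\subseteq\Down(\Lambda_{j+1})=\Down(\Lambda_{i+1}).$$
So $\Lambda_j\to\Lambda_{i+1}$, and $\Lambda_{i+1}$ meets the request for which $\Lambda_{j+1}$ was added. As $i+1\le j$, this contradicts the construction. Hence a branch has at most $H$ edges.
\end{proof}

\begin{lemma}\label{lem:upper}
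Satisfiability of $\TML^2$ in constant agent $\K$-models is in \NEXP{} for groups I and II, and in \EXPSPACE{} for group III.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the closure of $\Gamma$ under subformulas, so that $|\Sigma|\le3n$. Call a structure \emph{small} if it has at most $3\cdot4^{|\Sigma|}$ elements. We store only the tuples with at most two distinct entries, which takes $2^{O(n)}$ bits. A $\Sigma$-row determines a $\Gamma$-row. So by Lemma~\ref{lem:shrink}, each row $\Lambda$ of a model $M$ is realised in a small structure $\A_\Lambda$ that realises only rows of $M$.

\medskip
\emph{Groups I and II.} Let $M,r\models\phi$ for a $\K$-model $M$. Let $G_0$ be the set of rows realised in $\A_\Lambda$, where $\Lambda$ is the row of some agent at $r$. Obtain $G_{k+1}$ from $G_k$ in two steps. First, for each member of $G_k$, add at most $2Q+1$ rows of $M$ that witness (Q3$'$). They exist by Lemma~\ref{lem:real}. Second, for each added row $\Pi$, add all rows realised in $\A_\Pi$.

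The resulting chain consists of admissible rows and satisfies (Q1), (Q2) and (Q3$'$). As $|G_0|\le 2^{O(n)}$ and $|G_{k+1}|\le2^{O(n)}|G_k|$, we have $|G_d|\le2^{O(n^2)}$.

The algorithm guesses a chain of admissible rows of this size, small structures for (Q2), and witnesses for (Q3$'$). It checks the three conditions in exponential time. If the check succeeds, $\phi$ has a $\K$-model by Lemmas~\ref{lem:local} and~\ref{lem:quasi}.

\medskip
\emph{Group III.} Let $G_d$ be the set of rows realised in some small structure whose rows are all admissible. For $k<d$, let $G_k$ be the set of rows realised in some small structure each of whose rows belongs to a closed subset of $G_{k+1}$. By construction this is a chain of sets of admissible rows satisfying (Q2) and (Q3$'$). If it satisfies (Q1), then $\phi$ has a $\K$-model by Lemmas~\ref{lem:local} and~\ref{lem:quasi}.

Conversely, let $M$ be a $\K$-model of $\phi$. By Lemma~\ref{lem:real} and downward induction on $k$, the structures $\A_\Lambda$ show that every $G_k$ contains all rows of $M$. So (Q1) holds.

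It remains to test (Q1) without storing the $G_k$. To test membership in $G_k$, enumerate the small structures. If $k=d$, check admissibility directly. If $k<d$, apply Lemma~\ref{lem:trans} to each of their rows, answering queries about $G_{k+1}$ recursively. Each of the $d+1$ levels uses space $2^{O(n)}$. Finally, enumerate the rows $(s,S)$ with $\theta_0\in s$ and test each for membership in $G_0$.
\end{proof}

\subsection{Lower bound and classification}

For constant agents over K4 and S4, the next lemma follows from \cite{HK} by the embedding at the end of the proof of Theorem~\ref{thm:transfer}. Having $\FO^2$ at each world allows a short direct proof that also covers increasing agents.

\begin{lemma}\label{lem:lower}
For $\K$ in group III and either semantics, satisfiability of $\TML^2$ in $\K$-models is \EXPSPACE-hard.
\end{lemma}

\begin{proof}
Let $L\in\EXPSPACE$. This class equals alternating exponential time \cite{CKS}. Writing the choices of an alternating machine as a bit string, we obtain a polynomial $p$ with positive values and a deterministic polynomial time one-tape machine $T$ such that, for $N=2^{p(|u|)}$,
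$$u\in L\quad\text{iff}\quad\exists b_0\,\forall b_1\cdots\exists b_{N-2}\,\forall b_{N-1}:\ T\text{ accepts }b_0\cdots b_{N-1}\#u .$$
Call a string $b_0\cdots b_{j-1}$, with $j\le N$, \emph{winning} if the rest of this quantified statement is true for it.

Choose $q$, polynomial in $|u|$, such that $2^q$ exceeds the length of these inputs and the running time of $T$ on them. Represent a computation by a $2^q\times2^q$ table, repeating the final configuration. Each entry records a tape cell and its two neighbours, including the state if the head is there. Being an accepting computation on $b\#u$ for some $b\in\{0,1\}^N$ then amounts to conditions on single entries and on pairs of adjacent entries.

We use the usual $\FO^2$ encoding of such a table. Each agent carries two $q$-bit coordinates and exactly one entry, all given by unary predicates. A sentence $\alpha$ of polynomial length says the following. Every agent has a successor modulo $2^q$ in each of the two directions, so that all coordinates occur. Agents with equal coordinates have equal entries. The resulting table satisfies the conditions above.

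Let $\pos(y)$ be the tape coordinate of $y$. Let $\mathsf{In}(y)$ say that $y$ has time coordinate $0$ and $\pos(y)<N$. Let $\mathsf{One}(y)$ say that its cell contains the bit $1$. A further $q$ propositions give each world a number $J$. Comparisons between these numbers have quantifier-free definitions of polynomial length. Put
\begin{align*}
\mathsf{Keep}(\beta)&=(\beta\implies\Box_x\beta)\land(\neg\beta\implies\Box_x\neg\beta),\\
\nu_0&=\Diamond_x\big(J=\pos(y)+1\land\neg\mathsf{One}(y)\big),\\
\nu_1&=\Diamond_x\big(J=\pos(y)+1\land\mathsf{One}(y)\big).
\end{align*}
Let $\chi(x)$ be the conjunction of $\alpha$ and the following formulas.
\begin{itemize}
\item[(a)] $\forall y\ \mathsf{Keep}(P(y))$, for each coordinate predicate $P$.
\item[(b)] $\forall y\,\big(\mathsf{In}(y)\land\pos(y)<J\implies\mathsf{Keep}(\mathsf{One}(y))\big)$.
\item[(c)] $\forall y\,\Big(\mathsf{In}(y)\land\pos(y)=J\implies(\nu_0\lor\nu_1)\land(\pos(y)\text{ is odd}\implies\nu_0\land\nu_1)\Big)$.
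\end{itemize}
The sentence $\phi_u=(J=0)\land\exists x\,(\chi\land\Box_x\chi)$ is computable in polynomial time.

Suppose that $u\in L$. Take the winning strings as worlds and the pairs of coordinates as agents. Let every $R_a$ be the prefix order. At a world $\pi$, let $J$ be the length of $\pi$, and let the table be the computation on some winning extension of $\pi$ of length $N$. Then $\chi$ holds everywhere, and $\phi_u$ holds at the empty string. This is a constant agent S4-model, hence a $\K$-model under either semantics.

Conversely, let $\phi_u$ hold at $r$ in an increasing agent K4-model, with witness $a$. The set $U=\{r\}\cup R_a(r)$ is closed under $R_a$, and $\chi(a)$ holds throughout it. By $\alpha$, each $w\in U$ determines a string $b^w\in\{0,1\}^N$ such that $T$ accepts $b^w\#u$. We claim that if $J=j\le N$ at $w\in U$, then the first $j$ bits of $b^w$ form a winning string.

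We use downward induction on $j$. The case $j=N$ is clear. Let $j<N$, and apply (c) to an agent that represents input position $j$ at $w$. By (a), this gives an $a$-successor $v$ with $J=j+1$. If $j$ is odd, it gives one for each value of the bit at position $j$ of $b^v$. By (a), (b) and $\delta(w)\subseteq\delta(v)$, the strings $b^v$ and $b^w$ share their first $j$ bits. The induction hypothesis at these successors proves the claim for $w$. For $w=r$ we obtain $u\in L$.
\end{proof}

\begin{theorem}\label{thm:cube}
Over increasing and over constant agent models, $\TML^2$ satisfiability is
\begin{itemize}
\item \NEXP-complete for K, KD, T, KB, KDB, KTB, K5, KD5, K45, KD45, KB5 and S5;
\item \EXPSPACE-complete for K4, KD4 and S4.
\end{itemize}
For all fifteen classes and both semantics, satisfiability of dyadic triguarded sentences is decidable.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas~\ref{lem:constant} and~\ref{lem:upper}, and \EXPSPACE-hardness is Lemma~\ref{lem:lower}. A single reflexive point belongs to every standard class. So an $\FO^2$ sentence has a $\K$-model iff it is classically satisfiable, which gives \NEXP-hardness \cite{Furer}. The last statement follows from Theorem~\ref{thm:transfer} and Corollary~\ref{cor:tgf}.
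\end{proof}

\section{Discussion}

Over arbitrary frames, $\TML^2$ has the same complexity as $\FO^2$ and the same $2^{O(n)}$ bound on model size. The complexity stays the same over the usual frames for knowledge and belief. Within the modal cube it rises to \EXPSPACE{} exactly when there is positive introspection without negative introspection.

Our constructions duplicate agents freely, so they depend on the absence of equality. They also depend on the index of a modality being one of the two free variables. A constant index breaks this, and leads to undecidability \cite{PR23}.

We leave two questions open. Corollary~\ref{cor:tgf} gives decidability of the dyadic triguarded fragment, but not its exact complexity, because Lemma~\ref{lem:shrink} is specific to two variables. Also, the example at the start of Section~\ref{sec:frames} shows that over transitive frames, satisfiability with finitely many agents differs from general satisfiability. Our quasimodels do not decide the finite version.

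\end{document}
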